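\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\begin{document}
\title{Doubly Saturated $R(4,t)$-Good Graphs\\ from a Single Saturation Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Double Saturation from a Single Lemma}
\institute{}
\maketitle

\begin{abstract}
A graph is doubly saturated $R(s,t)$-good when it is $K_s$-saturated, its
complement is $K_t$-saturated, and neither is complete. Przybocki, Mackey,
Heule, and Subercaseaux constructed such a graph on $6t-11$ vertices for $s=4$
and every $t\ge4$. We give a simpler proof of their theorem. After its vertex
labels are doubled, their graph belongs to the same two-parameter family of
circulants as its complement. One short lemma about this family then replaces
the separate arguments for cliques and for independent sets.
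\end{abstract}

\section{Introduction}

A construction found with a computer often comes with a proof that checks the
required properties one at a time. It is then worth asking whether those
properties have a common cause. This note finds one for a recent construction
in Ramsey theory.

\subsection{Problem and results}

Call a graph \emph{$K_r$-saturated} if it has no clique on $r$ vertices but
acquires one whenever two non-adjacent vertices are joined. A graph $G$ is
\emph{doubly saturated $R(s,t)$-good} if $G$ is $K_s$-saturated, its complement
$\overline G$ is $K_t$-saturated, and neither is complete. Thus $G$ avoids
$s$-cliques and independent $t$-sets, and no edge can be added or deleted
without losing this property. We reprove the main theorem of Przybocki, Mackey,
Heule, and Subercaseaux~\cite{pmhs}.

\begin{theorem}[{\cite[Theorem 1]{pmhs}}]\label{thm-main}
Doubly saturated $R(4,t)$-good graphs of order $6t-11$ exist for every integer
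$t\ge4$.
\end{theorem}

The proof, in Section~\ref{sec-proof}, uses no outside results and no
computation.

\subsection{Our method}

We keep the graph $G$ of~\cite{pmhs}. The proof there has four parts. It bounds
the clique number, bounds the independence number by a different argument,
treats added edges with two families of witnesses, and treats deleted edges
with three more.

Our main observation is that the statements about cliques and the statements
about independent sets are instances of the same fact. We define circulants
$H(\ell,q)$ for which, with $m=t-2$,
\[
   \overline G=H(2m,m)\qquad\text{and}\qquad G\cong H(2m,2).
\]
It therefore suffices to show that $H(\ell,q)$ is $K_{q+2}$-saturated whenever
$q\ge2$ is a proper divisor of $\ell$. This takes one clique bound instead of
two, and two kinds of witnesses instead of five. The witnesses are also easier
to check: on any $\ell+1$ consecutive vertices, $H(\ell,q)$ is a complete
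$q$-partite graph plus one edge, so we only have to compare residues
modulo~$q$.

\subsection{Related work}

\paragraph{Saturated graphs.}
Clique saturation goes back to Erd\H{o}s, Hajnal, and Moon~\cite{ehm}; for
circulant and other regular examples, see~\cite{gptv,hs}. Grinstead and
Roberts~\cite{gr} gave three doubly saturated graphs besides $C_5$ and asked
for more, a question that Theorem~\ref{thm-main} answers. Saigal and
Parthasarathy~\cite{sp} have since established a second infinite family,
conjectured in~\cite{pmhs}, with $s=3$ and odd $t\ge17$. The only earlier proof
of Theorem~\ref{thm-main} known to us is the original one.

\paragraph{Sources of the argument.}
Our clique bound is the independence bound in Part~2 of the proof
in~\cite{pmhs}, carried out for a general modulus. Our witnesses generalize
those in Part~4 of that proof, with one description covering its last two
cases. What we add is the common family and the isomorphism $G\cong H(2m,2)$,
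which together make Parts~1 and~3 of that proof unnecessary. Relabeling a
circulant by a multiplier is a standard device. It is how one shows that Paley
graphs are self-complementary, a fact used in~\cite[Section~4.2]{pmhs} to test
them for double saturation. For $t=4$, our isomorphism is exactly this symmetry
of the Paley graph of order $13$.

\subsection{Preliminaries}

We write $[a,b]$ for the set of integers from $a$ to $b$, and we represent
elements of $\mathbb Z/n\mathbb Z$ by integers. Let $\norm{x}$ be the distance
from $x$ to the nearest multiple of $n$, and call $\norm{x-y}$ the
\emph{distance} between $x$ and $y$. The \emph{circulant} of order $n$ with
distance set $S$ has vertex set $\mathbb Z/n\mathbb Z$, and its edges are the
pairs whose distance lies in $S$. Translations are automorphisms, and any two
pairs at the same distance are translates of each other.

\section{Doubly saturated $R(4,t)$-good graphs}\label{sec-proof}

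\begin{lemma}\label{lem-sat}
Let $q\ge2$, and let $\ell\ge2q$ be a multiple of $q$. Let $H(\ell,q)$ be the
circulant of order $n=3\ell+1$ with distance set
\[
   \{d\in[1,\ell] : q\nmid d\}\cup\{\ell\}.
\]
Then $H(\ell,q)$ is $K_{q+2}$-saturated.
\end{lemma}

\begin{proof}
Call an interval of the form $[a,a+\ell]$ an \emph{arc}. By the definition of
the graph,
\begin{equation}\label{eq-arc}\tag{$*$}
\parbox{0.82\linewidth}{two integers in an arc are adjacent exactly when they
are incongruent modulo $q$ or are the two ends of the arc.}
\end{equation}

\textbf{Part 1: There is no $K_{q+2}$.}
Take a clique with at least two vertices, and translate it so that its greatest
distance $d\le\ell$ is attained by $0$ and $d$. Each of its vertices is
represented by some $x\in[-d,d]$. If $x<0$, then $d<d-x\le2d<n-d$, so
$\norm{d-x}>d$, contrary to the choice of $d$. The clique therefore lies in the
arc $[0,\ell]$. By~\eqref{eq-arc}, it has at most $q$ vertices other
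than~$\ell$.

\textbf{Part 2: Joining a non-adjacent pair creates a $K_{q+2}$.}
Suppose first that the pair has distance $d\le\ell$. Then $q\mid d$ and
$q\le d\le\ell-q$. Translate the pair to $\{1,d+1\}$. The $q+2$ integers
\[
   0,\ 1,\ \dots,\ q-1,\ d+1,\ \ell
\]
lie in the arc $[0,\ell]$, and the only congruent pairs among them are
$\{0,\ell\}$ and $\{1,d+1\}$. By~\eqref{eq-arc}, joining $1$ to $d+1$ makes
them a clique.

Otherwise, the pair cuts the $n$-cycle into paths of lengths $\ell+a$ and
$\ell+b$, where $a,b\ge1$ and $a+b=\ell+1$. At most one of $a,b$ is a multiple
of $q$. Name them so that $b$ is this multiple if there is one, and so that
$b\ge a$ if not. Then $q\nmid a$, and $b\ge q$ because $\ell\ge2q$.

Translate the pair to $\{0,a+\ell\}$. The arcs $[0,\ell]$ and $[a,a+\ell]$
overlap in $[a,\ell]$, an interval of $b\ge q$ integers whose ends are
incongruent modulo $q$. So the overlap contains a set $C$ that has exactly one
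element of each residue modulo $q$ and includes both $a$ and $\ell$ (see
Fig.~\ref{fig-arcs}). By~\eqref{eq-arc}, $C\cup\{0\}$ is a clique in the first
arc and $C\cup\{a+\ell\}$ is a clique in the second. Joining $0$ to $a+\ell$
thus creates a $K_{q+2}$.\qed
\end{proof}

\begin{figure}
\centering
\begin{tikzpicture}[x=0.95cm,
  v/.style={circle,draw,minimum size=15pt,inner sep=0pt,font=\small}]
  \foreach \x in {1,3,5,7} \node[v] at (\x,0) {$\x$};
  \foreach \x in {2,4,6} \node[v,fill=black!20] at (\x,0) {$\x$};
  \foreach \x in {0,8} \node[v,fill=black,text=white] at (\x,0) {$\x$};
  \draw[thick] (0,0.4) -- (0,0.55) -- node[above] {$[0,\ell]$}
     (6,0.55) -- (6,0.4);
  \draw[thick] (2,-0.4) -- (2,-0.55) -- node[below] {$[a,a+\ell]$}
     (8,-0.55) -- (8,-0.4);
\end{tikzpicture}
\caption{The two arcs for $\ell=6$, $q=3$, and $a=2$. The gray set
$C=\{2,4,6\}$ forms a clique with either black vertex.}
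\label{fig-arcs}
\end{figure}

\begin{proof}[of Theorem~\ref{thm-main}]
Put $m=t-2\ge2$, and let $G$ be the complement of $H(2m,m)$. Then $G$ is the
circulant of order $n=6m+1=6t-11$ with distance set $\{m\}\cup[2m+1,3m]$, and
neither $G$ nor $\overline G$ is complete. As $n$ is odd, $x\mapsto2x$ permutes
the vertices. It turns the distance $m$ into $2m$, and it turns each distance
$d\in[2m+1,3m]$ into $n-2d$. The resulting distance set is
\[
   \{1,3,\dots,2m-1\}\cup\{2m\},
\]
so $G\cong H(2m,2)$. Lemma~\ref{lem-sat} with $q=2$ shows that $G$ is
$K_4$-saturated, and with $q=m$ it shows that $\overline G$ is
$K_t$-saturated.\qed
\end{proof}

\section{Conclusion}

Both saturation properties in Theorem~\ref{thm-main} come from one lemma,
applied to the two factors of $\ell=2\cdot m$. We mention two directions that
this leaves open.
\begin{itemize}
\item Complementary pairs within other families of saturated circulants might
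give further cases of the existence conjecture
in~\cite[Conjecture~1]{pmhs}. A new infinite family of pairs would need graphs
other than ours. Indeed, $H(\ell,q)$ has degree $2(\ell-\ell/q+1)$, so
$\overline{H(\ell,q)}\cong H(\ell,p)$ forces $\ell(2/p+2/q-1)=4$. For
$2\le p\le q$, the only solutions $(p,q,\ell)$ other than $(2,m,2m)$ are
$(3,3,12)$, $(3,4,24)$, and $(3,5,60)$.
\item Our argument gives no lower bound on the order of a doubly saturated
graph. In particular, it does not decide whether $6t-11$ is the least possible
order~\cite[Question~1]{pmhs}.
\end{itemize}

\begin{thebibliography}{9}

\bibitem{ehm}
Erd\H{o}s, P., Hajnal, A., Moon, J.W.: A problem in graph theory.
Amer. Math. Monthly \textbf{71}, 1107--1110 (1964)

\bibitem{gptv}
Gerbner, D., Patk\'os, B., Tuza, Z., Vizer, M.: Saturation problems with
regularity constraints. arXiv:2012.11165 (2020)

\bibitem{gr}
Grinstead, C.M., Roberts, S.M.: On the Ramsey numbers $R(3,8)$ and $R(3,9)$.
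J. Combin. Theory Ser. B \textbf{33}(1), 27--51 (1982)

\bibitem{hs}
Hartke, S.G., Stolee, D.: Uniquely $K_r$-saturated graphs.
arXiv:1203.1084 (2012)

\bibitem{pmhs}
Przybocki, B., Mackey, J., Heule, M.J.H., Subercaseaux, B.: Doubly saturated
Ramsey graphs: A case study in computer-assisted mathematical discovery.
arXiv:2604.21187 (2026)

\bibitem{sp}
Saigal, A., Parthasarathy, A.R.: An infinite family of doubly saturated
$R(3,t)$-good graphs. arXiv:2608.06440 (2026)

\end{thebibliography}
\end{document}
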